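\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm d}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A characterization of exploration regularizers\\ for multi-dimensional reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\Large\bf Abstract}
\medskip
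We determine, up to a universal constant factor, all regularizers for multi-dimensional actions that have three properties: they do not increase under contractions of the action, they are subadditive over its components with equality under independence, and they are small for rare deviations. Each is equivalent to a non-negative mixture of Shannon entropy, variance, and the mutual informations between the action and its observations in Gaussian noise. The scale homogeneous ones are all equivalent to multiples of one functional, the maximal correlation with a Gaussian vector. Among the Choquet regularizers of Han, Wang and Zhou (2022), only the Gaussian one extends to higher dimensions with these properties, and its scale homogeneous extension is unique if quantile additivity is retained. We solve the associated exploratory linear--quadratic problems exactly and find that a Gaussian sampler is optimal in each of them. For nonlinear Hamiltonians, the scale homogeneous regularizers share a tail bound and a low-temperature expansion.

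\bigskip
\noindent\textsc{Keywords}: Reinforcement learning, exploration, Choquet regularizers, axiomatic characterization, mutual information, maximal correlation, linear--quadratic control.

\section{Introduction}

An agent in reinforcement learning (RL) explores by drawing its actions at random. A common way to make it do so is to add a regularizer to its reward, that is, a number which says how much exploration a distribution of actions contains. In continuous time, Wang et al.\ (2020) use differential entropy and obtain Gaussian exploration for linear--quadratic (LQ) problems. Han et al.\ (2022) use instead the \emph{Choquet regularizers}
\[
\Phi_h(\Pi)=\int_\R h\big(\Pi([x,\infty))\big)\dd x,
\]
where $h$ is concave on $[0,1]$ and $h(0)=h(1)=0$. They characterize these functionals by axioms, and show that every non-degenerate sampler with finite variance, including the $\varepsilon$-greedy, exponential and uniform ones, is LQ-optimal for a suitable $h$. Their theory rests on quantiles, so it covers scalar actions only, and they leave higher dimensions as an open problem. This raises two questions.
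\begin{enumerate}
\item Which functionals can measure the exploration of multi-dimensional actions, and which Choquet regularizers are restrictions of such functionals?
\item Which samplers do these functionals lead to?
\end{enumerate}

We approach both questions axiomatically. Clipping, squashing, projecting or rotating an action should not create exploration. Two actuators should together explore at most the sum of what they explore separately, and exactly that sum when they are independent. A fixed deviation that is almost never tried should count for almost nothing. If the first requirement is imposed for all maps, the three are essentially the axioms from which Acz\'el et al.\ (1974) derive Shannon entropy. We impose it only for maps that do not increase distances, so that a regularizer may distinguish near actions from distant ones.

Our main result is that such a functional is determined, up to a universal factor, by its values on fair coin tosses between two actions (Theorem~\ref{thm:comp}). The factor depends neither on the functional, nor on the distribution, nor on the dimension. It follows that every such functional is equivalent to
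\[
a\,\Ent(u)+b\,\Var(u)+\int_0^\infty I(u;u+\sqrt\tau Z)\,\nu(\mathrm d\tau)
\]
for some $a,b\ge0$ and some measure $\nu$, where $\Ent$ is Shannon entropy, $I$ is mutual information and $Z$ is standard Gaussian noise (Theorem~\ref{thm:rep}). Gaussian distributions appear in this conclusion although the axioms do not mention them.

If we add scale homogeneity, which all Choquet regularizers have, a single equivalence class remains. It contains the maximal correlation with a Gaussian vector, which on the line is the Choquet regularizer that generates Gaussian exploration. Thus the Choquet form follows from the axioms, up to a constant factor, and concavity follows exactly. Apart from its multiples, no other Choquet regularizer extends to higher dimensions (Theorem~\ref{thm:choquet}). As to the second question, the variety of optimal samplers found for scalar actions does not persist. A Gaussian policy is optimal in the LQ problem (Theorem~\ref{thm:lq}). Under scale homogeneity it is also asymptotically optimal at low temperature for nonlinear Hamiltonians with a non-degenerate maximum (Proposition~\ref{prop:nonlinear}).

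The closest mathematical work concerns Gaussian processes. The maximal correlation with a Gaussian vector is the functional of Fernique (1978); R\"uschendorf (2006) and Ekeland et al.\ (2012) study maximal correlations as multivariate risk measures. The equivalence of this particular functional with integrals of information quantities is known, and is a form of the majorizing measure theorem of Talagrand (1987); see Liu (2025), and arXiv:2612.31552 and the references therein. We borrow two ideas from this literature. One is the analysis of homogeneous spaces by chaining and separated trees, due to Dudley (1967) and Fernique (1975). The other is Liu's reduction of a general distribution to a homogeneous space of sequences, which is also used by van Handel (2025). What is new here is that the equivalence holds for every functional with the three properties. Neither a Gaussian process, nor concavity, nor a scaling law is assumed, and the proof replaces them by contractions to and from products of coins. For an exact classification of functionals of real random variables that are additive over independent sums, see Mu et al.\ (2024).

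Section~\ref{sec:axioms} gives the axioms and examples, and Section~\ref{sec:char} proves the characterization. Section~\ref{sec:max} solves the static problem with mean and covariance constraints and settles which Choquet regularizers extend. Section~\ref{sec:control} treats exploratory control, and Section~\ref{sec:concl} concludes.

\section{Exploration measures}\label{sec:axioms}

Let $\M^f$ be the set of finitely supported distributions on the spaces $\R^d$, $d\ge1$. Let $\M^2(\R^d)$ be the set of distributions on $\R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. We write $\Phi(u)$ for $\Phi(\Pi)$ when $u\sim\Pi$. A pair $(u,v)$ of random vectors in $\R^d$ and $\R^{d'}$ is regarded as a random vector in $\R^{d+d'}$. The norm $|\cdot|$ is Euclidean, $\|u\|^2=\E|u|^2$ and $\Var(u)=\|u-\E u\|^2$. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension. A \emph{contraction} is a $1$-Lipschitz map from a subset of one Euclidean space into another.

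\begin{definition}
A functional $\Phi:\M^f\to\R$ is an \emph{exploration measure} if
\begin{enumerate}
\item[(A1)] $\Phi(f(u))\le\Phi(u)$ for every contraction $f$ defined on the support of $u$;
\item[(A2)] $\Phi(u,v)\le\Phi(u)+\Phi(v)$, with equality if $u$ and $v$ are independent;
\item[(A3)] $\Phi((1-p)\delta_0+p\delta_t)\to0$ as $p\downarrow0$, for every $t>0$.
\end{enumerate}
Its \emph{profile} is $\psi(s)=\psi_\Phi(s)=\Phi(\frac12\delta_0+\frac12\delta_{\sqrt s})$, $s\ge0$. We call $\Phi$ \emph{scale homogeneous} if $\Phi(tu)=t\Phi(u)$ for all $t>0$.
\end{definition}

General distributions will be reached by continuity in Proposition~\ref{prop:ext}. By (A1), distributions related by an isometry have the same value; in particular $\Phi$ is location invariant. By (A2), the common value of the Dirac masses is $0$, and then (A1) gives $\Phi\ge0$.

\begin{lemma}\label{lem:box}
The profile of an exploration measure is non-decreasing and subadditive. If $y$ takes values in the box $\prod_{j=1}^\ell\{0,\sqrt{s_j}\}$, then $\Phi(y)\le2\sum_j\psi(s_j)$. If $y$ is uniform on the box, then $\Phi(y)=\sum_j\psi(s_j)$.
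\end{lemma}
\begin{proof}
Monotonicity follows from (A1). Let $w$ be uniform on $\{0,1\}$. Since $\sqrt{s+s'}\,w$ is isometric to $(\sqrt s\,w,\sqrt{s'}\,w)$, (A2) gives subadditivity. Next let $x$ be any $\{0,1\}$-valued variable independent of $w$, and put $w'=x+w \bmod 2$. Then $w'$ is uniform, and $\sqrt s\,x=\sqrt s\,|w-w'|$ is a contraction of $(\sqrt s\,w,\sqrt s\,w')$, because distinct values of this pair are at distance at least $\sqrt s$. Hence $\Phi(\sqrt s\,x)\le2\psi(s)$. Both claims about boxes now follow from (A2).
\end{proof}

Shannon entropy and variance are exploration measures, with profiles $\log2$ and $s/4$ for $s>0$. We need two further examples.

\begin{example}[Mutual information]\label{ex:mi}
For $\tau>0$, let $\MI_\tau(u)=I(u;u+\sqrt\tau Z)$ with $Z$ independent of $u$. This is the information about the action that is revealed by observing $\mathrm dX_t=u\dd t+\mathrm dW_t$ for a time $1/\tau$. Property (A2) is standard, and so is the bound
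\begin{equation}\label{eq:mibound}
\MI_\tau(u)\le\min\Big\{\Ent(u),\ \frac d2\log\Big(1+\frac{\Var(u)}{d\tau}\Big)\Big\},
\end{equation}
which gives (A3). Property (A1) is a case of a result of Aishwarya and Li (2025). For a short proof, take a square integrable pair $(u,v)$ and independent noises $Z,Z'$, and set
\[
Y_r=(\sqrt r\,u+\sqrt\tau Z,\ \sqrt{1-r}\,v+\sqrt\tau Z'),\qquad e_r(u)=\|u-\E[u\mid Y_r]\|.
\]
The formula for the derivative of mutual information in a Gaussian channel (Guo et al., 2005; Palomar and Verd\'u, 2006) gives
\[
\MI_\tau(u)-\MI_\tau(v)=\frac1{2\tau}\int_0^1\big(e_r(u)^2-e_r(v)^2\big)\dd r .
\]
Now $2e_r(u)^2=\|u-\tilde u\|^2$, where $\tilde u$ is a conditionally independent copy of $u$ given $Y_r$. So the integrand is non-negative when $v$ is a contraction of $u$. Since $|e_r(u)-e_r(v)|\le\|u-v\|$, the formula also shows that $\MI_\tau$ is continuous on $\M^2(\R^d)$.
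\end{example}

\begin{example}[The Gaussian Choquet regularizer]\label{ex:gamma}
For $\Pi\in\M^2(\R^d)$, let
\[
\Gamma(\Pi)=\max\{\E[Z\cdot u]:\ Z\sim\mathrm N(0,I_d),\ u\sim\Pi\},
\]
the maximum being over all couplings. This functional is scale homogeneous and $\sqrt d$-Lipschitz for $W_2$, so (A3) holds. Restricting couplings gives the inequality in (A2), and taking products of couplings gives the equality. If $u$ has finite support $S$, Kantorovich duality gives
\[
\Gamma(u)=\inf_{c:S\to\R}\Big\{\E\max_{x\in S}\big(Z\cdot x-c(x)\big)+\E\,c(u)\Big\}.
\]
For every map $f$ and every $c$ we also have $\Gamma(f(u))\le\E\max_{x\in S}(Z\cdot f(x)-c(x))+\E\,c(u)$. The Sudakov--Fernique inequality states that, of two Gaussian vectors with the same means, the one whose increments have smaller variances has the smaller expected maximum (Vitale, 2000). This gives (A1).

On the line the comonotone coupling is optimal. Writing $Q_\Pi$ for the quantile function of $\Pi$ and $z$ for that of $\mathrm N(0,1)$, we get
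\[
\Gamma(\Pi)=\int_0^1Q_\Pi(p)z(p)\dd p=\Phi_{h_G}(\Pi),\qquad h_G(p)=\int_0^pz(1-q)\dd q .
\]
This is the regularizer that Han et al.\ (2022) associate with Gaussian exploration. Its profile is $\sqrt{s/(2\pi)}$.
\end{example}

\section{Characterizing exploration measures}\label{sec:char}

In this section $\Phi$ is an exploration measure with profile $\psi$. We first estimate $\Phi$ on uniform distributions over symmetric sets, and then reduce the general case to this one.

\subsection{Homogeneous sets}

Call a finite set $T$ \emph{homogeneous} if it has at least two points and its isometry group acts transitively. Write $\mathrm U_T$ for the uniform distribution on $T$. The next lemma takes the place of concavity.

\begin{lemma}\label{lem:sym}
Let $T$ be a finite set of diameter $\Delta>0$ and $G$ a group of isometries of $T$. Let $y$ be a random point of $T$, and let $g$ be uniform on $G$ and independent of $y$. For every integer $j\ge1$,
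\begin{equation}\label{eq:sym}
\Phi(y)\le\Phi(gy)+\frac8j\,\psi(j\Delta^2/2).
\end{equation}
If $T$ is homogeneous, then $\Phi(y)\le17\,\Phi(\mathrm U_T)$.
\end{lemma}
\begin{proof}
Let $\ell\ge\max\{4,|G|\}$ be a power of two. The rows of a Hadamard matrix provide words $c(\gamma)\in\{0,1\}^\ell$, $\gamma\in G$, at mutual Hamming distance $\ell/2$. The points $c_s(\gamma)=\sqrt{2s/\ell}\,c(\gamma)$ are then at mutual distance $\sqrt s$. Put $\chi(s)=\Phi(c_s(g))$. For $s\ge0$, the map
\[
\big(\gamma x,\ c_{s+\Delta^2}(\gamma)\big)\longmapsto\big(x,\ c_s(\gamma)\big),\qquad x\in T,\ \gamma\in G,
\]
is a contraction. Indeed, it preserves the distance between two points with the same $\gamma$. Two points with different $\gamma$ have squared distance at least $s+\Delta^2$, and their images have squared distance at most $s+\Delta^2$. By (A1) and (A2),
\[
\Phi(y)+\chi(s)\le\Phi(gy)+\chi(s+\Delta^2).
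\]
Sum this over $s=0,\Delta^2,\dots,(n-1)\Delta^2$ with $n=j\ell/4$. By Lemma~\ref{lem:box},
\[
n\big(\Phi(y)-\Phi(gy)\big)\le\chi(n\Delta^2)\le2\ell\,\psi(j\Delta^2/2),
\]
which is \eqref{eq:sym}.

Now let $G$ be transitive, so that $gy\sim\mathrm U_T$. Choose $x_0,x_1\in T$ at distance $\Delta$, and let $w$ be uniform on $\{0,1\}$ and independent of $g$. Both components of $(gx_0,gx_w)$ have distribution $\mathrm U_T$, and the contraction $(x,x')\mapsto|x-x'|/\sqrt2$ sends this pair to $w\Delta/\sqrt2$. Hence $\psi(\Delta^2/2)\le2\Phi(\mathrm U_T)$, and \eqref{eq:sym} with $j=1$ gives the last claim.
\end{proof}

Let $T$ be homogeneous with diameter $\Delta$, and put $r_k=2^{-k}\Delta$ for $k\ge0$. For $x\in T$, fix a largest subset $\mathcal N_k(x)$ of $\{y\in T:|y-x|\le r_k\}$ whose points are at mutual distance greater than $r_k/2$, and number its points. By homogeneity its size $M_k$ does not depend on $x$. Put $m_k=\lfloor\log_2M_k\rfloor$ and $\mathcal K=\{k:m_k\ge1\}$. The set $\mathcal K$ is finite, and we define
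\[
\Lambda(T,\psi)=\sum_{k\in\mathcal K}m_k\,\psi(r_k^2/m_k).
\]

\begin{proposition}\label{prop:hom}
For every homogeneous set $T$,
\[
\frac1{544}\,\Lambda(T,\psi)\le\Phi(\mathrm U_T)\le32\,\Lambda(T,\psi).
\]
\end{proposition}
\begin{proof}
Fix $x_0\in T$. For the upper bound, we exhibit $T$ as a contraction of a subset of a box. Given $y\in T$, put $x_0(y)=x_0$. If $|y-x_k(y)|\le r_k$, then by maximality $\mathcal N_k(x_k(y))$ contains a point within $r_{k+1}$ of $y$. Let $x_{k+1}(y)$ be the first such point and $i_k(y)$ its number. We have $x_k(y)=y$ for large $k$, so for $y\ne y'$ there is a first $k$ with $i_k(y)\neq i_k(y')$. This $k$ lies in $\mathcal K$ and satisfies $x_k(y)=x_k(y')$, whence $|y-y'|\le2r_k$.

By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of $\{0,1\}^\ell$. Greedy selection therefore gives at least $e^{\ell/8}$ words at mutual Hamming distance at least $\ell/4$. For $k\in\mathcal K$ we have $e^{2m_k}\ge2^{m_k+1}>M_k$, so there are words $c_k(1),\dots,c_k(M_k)\in\{0,1\}^{16m_k}$ at mutual Hamming distance at least $4m_k$. Define
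\[
e(y)=\Big(\frac{r_k}{\sqrt{m_k}}\,c_k(i_k(y))\Big)_{k\in\mathcal K}.
\]
With $y,y',k$ as above, $|e(y)-e(y')|\ge2r_k\ge|y-y'|$. Thus $e^{-1}$ is a contraction. For $y\sim\mathrm U_T$, (A1) and Lemma~\ref{lem:box} give $\Phi(y)\le\Phi(e(y))\le32\Lambda(T,\psi)$.

For the lower bound, we exhibit a whole box as a contraction of a subset of $T$. Split $\mathcal K$ into residue classes modulo $4$, and let $k_1<\dots<k_n$ be a non-empty class that contributes at least a quarter of $\Lambda(T,\psi)$. Consider words $w=(w_1,\dots,w_n)$ with $w_i\in\{0,1\}^{m_{k_i}}$, and identify the values of $w_i$ with the numbers $1,\dots,2^{m_{k_i}}$. Put $y_0=x_0$, let $y_i$ be the point of $\mathcal N_{k_i}(y_{i-1})$ with number $w_i$, and set
\[
y(w)=y_n,\qquad \zeta(w)=\Big(\frac{r_{k_i}}{\sqrt{8m_{k_i}}}\,w_i\Big)_{i=1}^n ,
\]
where $w_i$ is read as a binary vector in the second formula. Suppose that $w$ and $w'$ first differ in block $i$, and write $k=k_i$. After step $i$ the two paths are more than $r_k/2$ apart. The remaining steps move each of them by at most $r_k(16^{-1}+16^{-2}+\cdots)=r_k/15$. Hence
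\[
|y(w)-y(w')|^2\ge\Big(\frac{11}{30}\Big)^2r_k^2\ge\frac18\cdot\frac{256}{255}\,r_k^2\ge|\zeta(w)-\zeta(w')|^2 .
\]
So $\zeta(w)$ is a contraction of $y(w)$. For uniform $w$, Lemmas~\ref{lem:sym} and~\ref{lem:box} give
\[
17\,\Phi(\mathrm U_T)\ge\Phi(y(w))\ge\Phi(\zeta(w))=\sum_{i=1}^nm_{k_i}\psi\Big(\frac{r_{k_i}^2}{8m_{k_i}}\Big)\ge\frac1{32}\Lambda(T,\psi),
\]
where the last step uses $\psi(s)\le8\psi(s/8)$.
\end{proof}

\subsection{Comparison and representation}

To pass to general distributions, we show that changing a small proportion of the components of an action has a small effect per component.

\begin{lemma}\label{lem:errors}
Let $S\subset\R^d$ be finite with diameter $\Delta>0$. Let $X$ and $Y$ be random elements of $S^n$ with $\p(X_i\ne Y_i)\le p$ for all $i$. Then
\[
|\Phi(X)-\Phi(Y)|\le n|S|\,\omega(p),\qquad\text{where }\ \omega(p)=\sup_{0\le q\le p}\Phi((1-q)\delta_0+q\delta_\Delta).
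\]
\end{lemma}
\begin{proof}
For $x\in S$, let $V_{i,x}=\Delta$ if $X_i=x\ne Y_i$, and $V_{i,x}=0$ otherwise. Write $V_i=(V_{i,x})_{x\in S}$, and compare two outcomes, the second marked by primes. If $V_i\ne V_i'$, then $|X_i-X_i'|\le\Delta\le|V_i-V_i'|$. If $V_i=V_i'\ne0$, then $X_i=X_i'$. If $V_i=V_i'=0$, then $X_i-X_i'=Y_i-Y_i'$. Thus $X$ is a contraction of $(Y,V)$, and
\[
\Phi(X)\le\Phi(Y)+\sum_{i,x}\Phi(V_{i,x})\le\Phi(Y)+n|S|\omega(p).
\]
Exchanging $X$ and $Y$ completes the proof.
\end{proof}

From now on $\kappa=2^{15}$. We have not tried to optimize this constant.

\begin{theorem}\label{thm:comp}
Let $\Phi$ and $\Psi$ be exploration measures. If $\psi_\Phi\le\psi_\Psi$, then $\Phi\le\kappa\Psi$ on $\M^f$.
\end{theorem}
\begin{proof}
Let $\Pi$ have finite support $S\subset\R^d$ with $|S|\ge2$. For each $n$, choose non-negative integers $(n_x)_{x\in S}$ with sum $n$ such that $n_x/n\to\Pi(\{x\})$. Let $T_n\subset\R^{nd}$ consist of the sequences in $S^n$ in which each $x$ occurs $n_x$ times. Permutations of the $n$ components are isometries and act transitively, so $T_n$ is homogeneous for large $n$.

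Draw $n$ independent samples from $\Pi$, change as few of them as possible to obtain a point of $T_n$, and apply the same independent uniform permutation to both sequences. This couples $X\sim\Pi^{\otimes n}$ with $Y\sim\mathrm U_{T_n}$. The probability $\p(X_i\ne Y_i)$ equals the expected proportion of changes, which tends to $0$ by the law of large numbers. Since $\Phi(X)=n\Phi(\Pi)$, Lemma~\ref{lem:errors} and (A3) give
\[
\Phi(\Pi)=\lim_{n\to\infty}\frac1n\Phi(\mathrm U_{T_n}),
\]
and likewise for $\Psi$. By Proposition~\ref{prop:hom},
\[
\Phi(\mathrm U_{T_n})\le32\Lambda(T_n,\psi_\Phi)\le32\Lambda(T_n,\psi_\Psi)\le32\cdot544\,\Psi(\mathrm U_{T_n}).
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

For $a,b\ge0$ and a measure $\nu$ on $(0,\infty)$ with $\int(1\wedge\tau^{-1})\,\nu(\mathrm d\tau)<\infty$, define
\begin{equation}\label{eq:J}
J(u)=a\,\Ent(u)+b\,\Var(u)+\int_0^\infty\MI_\tau(u)\,\nu(\mathrm d\tau).
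\end{equation}

\begin{theorem}\label{thm:rep}
Every functional \eqref{eq:J} is an exploration measure. Conversely, for every exploration measure $\Phi$ there is a functional \eqref{eq:J} such that
\[
\frac1{2\kappa}\,J\le\Phi\le5\kappa\,J\qquad\text{on }\M^f .
\]
\end{theorem}
\begin{proof}
Properties (A1) and (A2) are preserved by mixing. By \eqref{eq:mibound}, $J$ is at most a constant times $\Ent+\Var$, so it is finite and satisfies (A3).

For the converse, Lemma~\ref{lem:box} gives $\psi(s)\le(1+s/r)\psi(r)$ for all $r,s>0$. The function $\bar\psi(s)=\inf_{r>0}(1+s/r)\psi(r)$ is therefore concave and non-decreasing on $(0,\infty)$, and $\psi\le\bar\psi\le2\psi$. With the measure $\vartheta=-\bar\psi''$,
\[
\bar\psi(s)=\bar\psi(0+)+\bar\psi'(\infty)s+\int_0^\infty(s\wedge r)\,\vartheta(\mathrm dr).
\]
Put $a=\bar\psi(0+)/\log2$ and $b=4\bar\psi'(\infty)$, and let $\nu$ be the image of $r\,\vartheta(\mathrm dr)$ under $r\mapsto r/4$. Then
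\begin{equation}\label{eq:psibar}
\bar\psi(s)=a\log2+\frac{bs}4+\int_0^\infty\Big(1\wedge\frac s{4\tau}\Big)\nu(\mathrm d\tau),
\end{equation}
and $\nu$ has the required integrability.

It remains to estimate the profile of $\MI_\tau$. Let $x^2=s/(4\tau)$ with $x>0$. The two conditional distributions of the observation have total variation distance $\p(|Z|\le x)\ge0.68\,(1\wedge x)$. Pinsker's inequality bounds the mutual information below by half the square of this distance. Together with \eqref{eq:mibound}, this gives
\[
\tfrac15(1\wedge x^2)\le\psi_{\MI_\tau}(s)\le1\wedge x^2 .
\]
Hence $\bar\psi/5\le\psi_J\le\bar\psi$, so that $\psi\le5\psi_J$ and $\psi_J\le2\psi$. Apply Theorem~\ref{thm:comp} twice.
\end{proof}

\begin{remark}
Theorem~\ref{thm:comp} fails under each of the following weakenings of the axioms. If (A1) is required only for affine contractions, we may compare $\tr(\mathrm{Cov}(u)^{1/2})$ with $\Gamma$. If the inequality in (A2) is dropped, we may compare the R\'enyi entropy of order $1/2$ with $\Ent$. If (A3) is dropped, we may compare the logarithm of the size of the support with $\Ent$. In each case the profiles are proportional, while the ratio on $(1-p)\delta_0+p\delta_1$ is unbounded as $p\downarrow0$. If the equality in (A2) is dropped, the Gini mean difference is allowed. On the uniform distribution over $\{0,1\}^d$ it has order $\sqrt d$, while $\Gamma$ has order $d$.
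\end{remark}

\subsection{Continuous distributions and concavity}

Call $\Phi$ \emph{regular} if $\int_0^1\psi(s)s^{-1}\dd s<\infty$.

\begin{proposition}\label{prop:ext}
\begin{enumerate}[(i)]
\item An exploration measure has a finite continuous extension to every $\M^2(\R^d)$ if and only if it is regular. The extension is unique and satisfies (A1) and (A2). For regular exploration measures, the inequalities of Theorems~\ref{thm:comp} and~\ref{thm:rep} hold on $\M^2(\R^d)$, and $a=0$.
\item If $\psi(s)=o(s)$ as $s\to\infty$, then $\Phi$ is concave with respect to mixtures.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{eq:psibar}, regularity is equivalent to
\begin{equation}\label{eq:reg}
a=0\quad\text{and}\quad\int_0^\infty\log(1+1/\tau)\,\nu(\mathrm d\tau)<\infty .
\end{equation}
Assume \eqref{eq:reg} and fix $d$. By Theorem~\ref{thm:rep} and \eqref{eq:mibound}, $\Phi(u)\le\eta(\|u\|)$ for finitely supported $u$ in $\R^d$, where $\eta$ is a finite non-decreasing function with $\eta(0+)=0$. For $0<\varepsilon\le1/2$, the linear map
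\[
(x_1,x_2,x_3)\mapsto(1-2\varepsilon^2)x_1+\varepsilon x_2+\varepsilon x_3
\]
is a contraction, and it sends $(u,\,2\varepsilon u,\,(v-u)/\varepsilon)$ to $v$. Hence
\[
\Phi(v)\le\Phi(u)+\eta(2\varepsilon\|u\|)+\eta(\|v-u\|/\varepsilon).
\]
Taking $\varepsilon=\|v-u\|^{1/2}$ shows that $\Phi$ is uniformly $W_2$-continuous on bounded sets of finitely supported distributions. It therefore extends uniquely by continuity. Property (A2) passes to the limit. So does (A1), since by Kirszbraun's theorem a contraction extends to the whole space. By Example~\ref{ex:mi} and dominated convergence, $J$ is continuous on $\M^2(\R^d)$, so the two theorems also pass to the limit.

Conversely, suppose that a finite continuous extension exists, and take finitely supported $u_n$ converging to $\mathrm N(0,1)$ in $W_2$. Then $J(u_n)$ is bounded and $\MI_\tau(u_n)\to\frac12\log(1+1/\tau)$. Fatou's lemma gives the second condition in \eqref{eq:reg}. Since $\Ent\ge\MI_\tau$ for every $\tau$, we have $\Ent(u_n)\to\infty$, and so $a=0$.

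(ii) The error term in \eqref{eq:sym} now vanishes as $j\to\infty$. Let $\Pi_1,\Pi_2$ be carried by a finite set $S$. Let $y\in S^n$ have independent components, $k$ with distribution $\Pi_1$ and the rest with distribution $\Pi_2$, and let $g$ be a uniform cyclic shift. Then
\[
k\Phi(\Pi_1)+(n-k)\Phi(\Pi_2)=\Phi(y)\le\Phi(gy)\le n\,\Phi\Big(\frac kn\Pi_1+\frac{n-k}n\Pi_2\Big).
\]
Irrational weights follow from Lemma~\ref{lem:errors} with $n=1$. Concavity passes to the continuous extension when there is one.
\end{proof}

A scale homogeneous exploration measure has profile $\psi(1)\sqrt s$, which is a multiple of the profile of $\Gamma$. Theorem~\ref{thm:comp} and Proposition~\ref{prop:ext} therefore give the following.

\begin{corollary}\label{cor:hom}
Every scale homogeneous exploration measure is regular and concave. With $c=\sqrt{2\pi}\,\psi(1)$, it satisfies $\kappa^{-1}c\,\Gamma\le\Phi\le\kappa c\,\Gamma$ on $\M^2(\R^d)$ for every $d$.
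\end{corollary}

In the same way, an exploration measure that is homogeneous of degree $0$ or $2$ is equivalent to a multiple of entropy or of variance. The Gaussian Choquet regularizer is their counterpart of degree $1$.

\begin{remark}\label{rem:noexact}
Equivalence cannot be replaced by equality in Theorem~\ref{thm:rep}. Suppose that $\Gamma=J$ on $\M^f$. As in the last proof, \eqref{eq:reg} holds and the identity extends to $\mathrm N(0,s)$. Differentiating in $s$ gives $s^{-1/2}=2b+\int(s+\tau)^{-1}\nu(\mathrm d\tau)$. By uniqueness of the Stieltjes transform, $b=0$ and $\nu(\mathrm d\tau)=\mathrm d\tau/(\pi\sqrt\tau)$. Let $u$ be uniform on $n$ orthonormal vectors. Then $\MI_\tau(u)\le(\log n)\wedge(2\tau)^{-1}$, so $J(u)\le(2/\pi)\sqrt{2\log n}$. But $\Gamma(u)=\E\max_{i\le n}Z_i\sim\sqrt{2\log n}$, a contradiction.
\end{remark}

\section{Maximizing mean--covariance constrained exploration measures}\label{sec:max}

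\subsection{General results}

For a regular exploration measure, put $\varphi(s)=\Phi(\mathrm N(0,s))$. The results of this subsection are exact. The first uses a classical argument by rotation and the central limit theorem, in the form given by Wolf et al.\ (2006).

\begin{lemma}\label{lem:gauss}
Let $\Phi$ be regular, and let $\Pi\in\M^2(\R^d)$ have a covariance matrix $\Sigma$ with eigenvalues $s_1,\dots,s_d$. Then $\Phi(\Pi)\le\Phi(\mathrm N(0,\Sigma))=\sum_i\varphi(s_i)$.
\end{lemma}
\begin{proof}
The equality follows from rotation invariance and (A2). For the inequality, assume that $\Pi$ is centered, and let $u_1,\dots,u_n$ be independent samples from it, with $n$ a power of two. Let $(\sigma_{ji})$ be a Hadamard matrix whose first row consists of ones, and put $v_j=n^{-1/2}\sum_i\sigma_{ji}u_i$. The map $(u_i)\mapsto(v_j)$ is an isometry. Every row but the first has equally many entries of each sign, so $v_2,\dots,v_n$ have the same distribution. Hence
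\[
n\Phi(\Pi)=\Phi(v_1,\dots,v_n)\le\Phi(v_1)+(n-1)\Phi(v_2).
\]
Both $v_1$ and $v_2$ have covariance $\Sigma$ and converge in distribution to $\mathrm N(0,\Sigma)$, so they converge in $W_2$. Divide by $n$ and use continuity.
\end{proof}

\begin{corollary}\label{cor:static}
Let $\Phi$ be regular with $\psi(s)=o(s)$ at infinity, and let $\lambda>0$ and $\mu\in\R^d$. Let $K$ be positive definite, with eigenvalues $\theta_i$ and orthonormal eigenvectors $e_i$. Then $\lambda\varphi(s)-\theta_is/2$ has a maximizer $s_i\ge0$, and
\[
\max_{\Pi\in\M^2(\R^d)}\Big\{\lambda\Phi(\Pi)-\frac12\int(u-\mu)^\top K(u-\mu)\,\Pi(\mathrm du)\Big\}=\sum_{i=1}^d\Big(\lambda\varphi(s_i)-\frac{\theta_is_i}2\Big)=:\mathcal P(K).
\]
The maximum is attained by $\mathrm N(\mu,\Sigma_K)$ with $\Sigma_K=\sum_is_ie_ie_i^\top$. If $\Phi$ is scale homogeneous and $\varphi(1)=1$, then $\Sigma_K=\lambda^2K^{-2}$ and $\mathcal P(K)=\frac12\lambda^2\tr K^{-1}$.
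\end{corollary}
\begin{proof}
We have $a=b=0$ in Theorem~\ref{thm:rep}, so $\varphi(s)\le\frac{5\kappa}2\int\log(1+s/\tau)\,\nu(\mathrm d\tau)=o(s)$ by \eqref{eq:reg} and dominated convergence. Since $\varphi$ is continuous, the $s_i$ exist. Let $u\sim\Pi$ and $t_i=\Var(e_i\cdot u)$. By (A2) and Lemma~\ref{lem:gauss}, $\Phi(\Pi)\le\sum_i\varphi(t_i)$, while the integral is at least $\sum_i\theta_it_i$. Both bounds are equalities for $\mathrm N(\mu,\Sigma_K)$. The last claim is the case $\varphi(s)=\sqrt s$.
\end{proof}

\subsection{Extending Choquet regularizers}

An exploration measure \emph{extends} $\Phi_h$ if the two agree on finitely supported distributions on $\R$. A Choquet regularizer is subadditive over sums and additive over comonotone sums. Its quantile additivity can therefore be expressed without quantiles as
\begin{equation}\label{eq:QA}
\Phi(\Pi)+\Phi(\Pi')=\sup\{\Phi(u+u'):u\sim\Pi,\ u'\sim\Pi'\}.
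\end{equation}
This identity makes sense on $\M^2(\R^d)$, where Ekeland et al.\ (2012) call it strong coherence and use it to characterize maximal correlations.

\begin{theorem}\label{thm:choquet}
\begin{enumerate}[(i)]
\item A non-zero Choquet regularizer $\Phi_h$ extends to an exploration measure if and only if $h=c\,h_G$ for some $c>0$. In that case $c\,\Gamma$ is an extension, and every extension lies between $\kappa^{-1}c\,\Gamma$ and $\kappa c\,\Gamma$.
\item The scale homogeneous exploration measures that satisfy \eqref{eq:QA} in every dimension are exactly the functionals $c\,\Gamma$, $c\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Example~\ref{ex:gamma} and Theorem~\ref{thm:comp} give everything except necessity. Let $\Phi$ extend $\Phi_h$. Its profile is $h(1/2)\sqrt s$, so it is regular, and Theorem~\ref{thm:comp} bounds it by a multiple of $\Gamma$. On two-point distributions this says that $h$ is at most a multiple of $h_G$. In particular $h$ is continuous. Concavity gives
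\[
-\frac{h(p)}{1-p}\le h'(p)\le\frac{h(p)}p,
\]
and $h_G(p)/p$ and $h_G(p)/(1-p)$ are square integrable by Hardy's inequality. So $h'\in L^2(0,1)$. The functional $\Phi_h(\Pi)=\int_0^1Q_\Pi(p)h'(1-p)\dd p$ is thus continuous, and agrees with $\Phi$ on $\M^2(\R)$.

The distribution with quantile function $h'(1-p)/\|h'\|_2$ has mean $0$, variance $1$ and value $\|h'\|_2$. Lemma~\ref{lem:gauss} now gives
\[
\|h'\|_2\le\int_0^1z(p)h'(1-p)\dd p .
\]
Since $\|z\|_2=1$, this is the case of equality in the Cauchy--Schwarz inequality, and so $h'(1-p)=c\,z(p)$ almost everywhere.

(ii) The functional $\Gamma$ is subadditive over sums, and equality holds when $u$ and $u'$ are optimally coupled to the same $Z$. So it satisfies \eqref{eq:QA}. Conversely, let $\Phi$ be as stated and $c=\varphi(1)$. Then $\Phi(Z)=cd$, and Lemma~\ref{lem:gauss} with $\sqrt s\le(1+s)/2$ gives $\Phi(v)\le c(d+\|v\|^2)/2$. For every coupling of $Z$ with $u\sim\Pi$ and every $t>0$, it follows that
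\[
\Phi(Z\pm tu)\le cd\pm ct\,\E[Z\cdot u]+ct^2\|u\|^2/2 .
\]
With the plus sign, \eqref{eq:QA} gives $cd+t\Phi(\Pi)\le cd+ct\,\Gamma(\Pi)+O(t^2)$. With the minus sign and an optimal coupling, it gives
\[
cd=\Phi(Z)\le\Phi(Z-tu)+t\Phi(\Pi)\le cd-ct\,\Gamma(\Pi)+t\Phi(\Pi)+O(t^2).
\]
Letting $t\downarrow0$ in both inequalities yields $\Phi(\Pi)=c\,\Gamma(\Pi)$.
\end{proof}

\begin{remark}
Han et al.\ (2022) suggest three candidate extensions: the integral of $h$ of the joint survival function, and the sum and the product of the marginal regularizers. None is an exploration measure when $h\ne0$. For a fair coin on a coordinate axis of $\R^2$, the first is infinite and the third is zero. The second grows by the factor $\sqrt2$ when the coin is rotated onto the diagonal. By Theorem~\ref{thm:choquet}, no other formula can satisfy (A1)--(A3) unless $h$ is a multiple of $h_G$.
\end{remark}

\section{Exploratory control with multi-dimensional actions}\label{sec:control}

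We use the exploratory formulation of Wang et al.\ (2020) and Han et al.\ (2022), with a scalar state and actions in $U\subset\R^d$. Let $\beta$ be the drift, $\xi$ the volatility and $r$ the reward. Under a distribution-valued control $(\Pi_t)$, the state follows
\[
\mathrm dX_t=\int\beta(X_t,u)\,\Pi_t(\mathrm du)\dd t+\Big(\int\xi^2(X_t,u)\,\Pi_t(\mathrm du)\Big)^{1/2}\mathrm dW_t,\qquad X_0=x .
\]
For a discount rate $\rho>0$ and a temperature $\lambda>0$, the value function is
\begin{equation}\label{eq:value}
V(x)=\sup_{(\Pi_t)}\E\int_0^\infty e^{-\rho t}\Big(\int r(X_t,u)\,\Pi_t(\mathrm du)+\lambda\Phi(\Pi_t)\Big)\mathrm dt .
\end{equation}

\subsection{Solving the LQ problem}

Let $U=\R^d$, $\beta(x,u)=Ax+B\cdot u$, $\xi(x,u)=Cx+D\cdot u$ and
\[
r(x,u)=-\Big(\frac M2x^2+x\,R\cdot u+\frac12u^\top Nu+Px+L\cdot u\Big),
\]
with $N$ symmetric. Assume that $\rho>2A+C^2$ and that the form $Mx^2+2xR\cdot u+u^\top Nu$ is positive definite. A progressively measurable control is admissible if $\E\int_0^T\!\int|u|^2\Pi_t(\mathrm du)\dd t<\infty$ for all $T$, if $\liminf_{T\to\infty}e^{-\rho T}\E X_T^2=0$, and if the integrand in \eqref{eq:value} is absolutely integrable.

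For $k\le0$, put
\[
q(k)=\max_{f\in\R^d}\Big\{k\big[2(A+B\cdot f)+(C+D\cdot f)^2-\rho\big]-\big(M+2R\cdot f+f^\top Nf\big)\Big\}.
\]
This function is continuous and $q(0)<0$. Taking $f=0$ shows that $q(k)\to\infty$ as $k\to-\infty$. Let $k_2<0$ be a root, and set
\[
K=N-k_2DD^\top,\qquad F=K^{-1}\big(k_2(B+CD)-R\big).
\]
The maximum defining $q(k_2)$ is attained at $F$. As $q(k_2)=0$ and $k_2<0$, we get
\begin{equation}\label{eq:stable}
2(A+B\cdot F)+(C+D\cdot F)^2<\rho .
\end{equation}
In particular $A+B\cdot F<\rho$, and we may define
\[
k_1=\frac{P+L\cdot F}{A+B\cdot F-\rho},\qquad k_0=\frac{(k_1B-L)^\top K^{-1}(k_1B-L)}{2\rho},\qquad\mu^*(x)=Fx+K^{-1}(k_1B-L).
\]

\begin{theorem}\label{thm:lq}
Let $\Phi$ be a regular exploration measure with $\psi(s)=o(s)$ at infinity. Then
\[
V(x)=\frac12k_2x^2+k_1x+k_0+\frac{\mathcal P(K)}\rho ,
\]
and the Gaussian feedback policy $\mathrm N(\mu^*(x),\Sigma_K)$ is optimal. In particular, all scale homogeneous exploration measures with $\varphi(1)=1$ have the same value function, and $\mathrm N(\mu^*(x),\lambda^2K^{-2})$ is optimal for all of them.
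\end{theorem}
\begin{proof}
Let $v(x)=\frac12k_2x^2+k_1x+k_0$. Comparing coefficients gives
\[
r+\beta v'+\tfrac12\xi^2v''-\rho v=-\tfrac12(u-\mu^*(x))^\top K(u-\mu^*(x))=:-\ell(x,u).
\]
For an admissible control we have $\E\sup_{t\le T}X_t^2<\infty$, so the stochastic integral in It\^o's formula for $e^{-\rho t}v(X_t)$ is a martingale by the Burkholder--Davis--Gundy inequality. The expected reward in \eqref{eq:value} up to time $T$ is therefore
\[
v(x)-e^{-\rho T}\E v(X_T)+\E\int_0^Te^{-\rho t}\Big(\lambda\Phi(\Pi_t)-\int\ell(X_t,u)\,\Pi_t(\mathrm du)\Big)\mathrm dt .
\]
By Corollary~\ref{cor:static}, the term in parentheses is at most $\mathcal P(K)$, with equality for the Gaussian policy. Letting $T\to\infty$ along a sequence with $e^{-\rho T}\E X_T^2\to0$ gives $V\le v+\mathcal P(K)/\rho$.

Under the Gaussian policy the state equation has Lipschitz coefficients. By \eqref{eq:stable}, $\frac{\mathrm d}{\mathrm dt}\E X_t^2\le\rho'\,\E X_t^2+\text{const}$ for some $\rho'\in(0,\rho)$. Hence $\E X_t^2=O(e^{\rho't})$, so this policy is admissible and attains the bound.
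\end{proof}

For $d=1$ and $\Phi=\Gamma$, the variance is $\lambda^2/(N-k_2D^2)^2$, as in the Gaussian case of Han et al.\ (2022). We do not claim that the optimal policy is unique for every $\Phi$. The theorem does show that none of these regularizers can make an $\varepsilon$-greedy, uniform or exponential sampler strictly better than the Gaussian one in an LQ problem.

\subsection{Nonlinear Hamiltonians}

For general coefficients, the Hamilton--Jacobi--Bellman equation of \eqref{eq:value} requires at each state the maximization
\begin{equation}\label{eq:ham}
\mathcal S_\lambda(H)=\max_{\Pi(U)=1}\Big\{\int H\dd\Pi+\lambda\Phi(\Pi)\Big\},
\end{equation}
where $H=r+\beta v'+\frac12\xi^2v''$ is regarded as a function of the action. Theorem~\ref{thm:comp} gives information about this problem without any formula for $\Phi$.

\begin{proposition}\label{prop:nonlinear}
Let $\Phi$ be a scale homogeneous exploration measure with $\varphi(1)=1$. Let $U$ be compact with diameter $\Delta>0$, and let $H$ be continuous on $U$ with maximum $H^*$.
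\begin{enumerate}[(i)]
\item We have
\[
\E\max_{u\in U}\big(H(u)+\kappa^{-2}\lambda Z\cdot u\big)\le\mathcal S_\lambda(H)\le\E\max_{u\in U}\big(H(u)+\kappa^2\lambda Z\cdot u\big).
\]
\item Every maximizer $\Pi^*$ in \eqref{eq:ham} satisfies, for all $t>0$,
\[
\Pi^*(H\le H^*-t)\le\exp\Big\{-\frac12\Big(\frac t{2\kappa^2\lambda\Delta}-\sqrt{d+1}\Big)_+^2\Big\}.
\]
\item Suppose that $H$ has a unique maximizer $u^*$, that $u^*$ is interior, and that
\[
H(u)=H^*-\tfrac12(u-u^*)^\top K(u-u^*)+o(|u-u^*|^2)
\]
with $K$ positive definite. Then $\mathcal S_\lambda(H)=H^*+\frac12\lambda^2\tr K^{-1}+o(\lambda^2)$ as $\lambda\downarrow0$, and a truncation of $\mathrm N(u^*,\lambda^2K^{-2})$ is optimal up to $o(\lambda^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
A maximizer exists by continuity and compactness.

(i) Evaluating Corollary~\ref{cor:hom} at $\mathrm N(0,1)$ gives $\kappa^{-1}\le c\le\kappa$, so $\kappa^{-2}\Gamma\le\Phi\le\kappa^2\Gamma$. For $\Phi=\Gamma$, problem \eqref{eq:ham} maximizes $\E[H(u)+\lambda Z\cdot u]$ over all $U$-valued $u$ coupled with $Z$, and it is solved by a measurable pointwise maximizer. This duality is familiar from discrete choice (Galichon and Salani\'e, 2022).

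(ii) Let $u\sim\Pi^*$ and $E=\{H(u)\le H^*-t\}$, and assume $p=\p(E)>0$. Let $u^*$ maximize $H$. Put $u'=u^*$ on $E$ and $u'=u$ elsewhere, and let $y=(u-u^*,\Delta)\mathbf 1_E\in\R^{d+1}$. Considering two outcomes that lie both in $E$, both outside $E$, or one in each, we see that $u$ is a contraction of $(u',y)$. Hence $\Phi(u)\le\Phi(u')+\Phi(y)$.

Gaussian concentration gives $\E e^{\theta(|Z|-\E|Z|)}\le e^{\theta^2/2}$. By Jensen's inequality, the conditional mean of $|Z|$ on any event of probability $p$ is then at most $\sqrt{d+1}+\sqrt{2\log(1/p)}$ in dimension $d+1$. Since $|y|\le2\Delta\mathbf 1_E$,
\begin{equation}\label{eq:rare}
\Phi(y)\le\kappa^2\Gamma(y)\le2\kappa^2\Delta\,p\,\big(\sqrt{d+1}+\sqrt{2\log(1/p)}\big).
\end{equation}
On the other hand $\E H(u')\ge\E H(u)+tp$, so optimality of $u$ forces $tp\le\lambda\Phi(y)$. Combining this with \eqref{eq:rare} gives the claim.

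(iii) Fix $\varepsilon\in(0,1)$. By compactness there is $t>0$ such that
\[
H(x)\le H^*-\frac{1-\varepsilon}2(x-u^*)^\top K(x-u^*)\qquad\text{whenever }H(x)>H^*-t.
\]
With $u,u',y$ as in (ii), Corollary~\ref{cor:static} gives
\[
\mathcal S_\lambda(H)\le\E H(u')+\lambda\Phi(u')+\lambda\Phi(y)\le H^*+\frac{\lambda^2\tr K^{-1}}{2(1-\varepsilon)}+\lambda\Phi(y).
\]
By (ii) and \eqref{eq:rare}, $\Phi(y)=o(\lambda)$. This proves the upper bound. For the lower bound, take a small $\delta>0$ and $u_\lambda=u^*+\lambda K^{-1}Z\,\mathbf 1_{\{\lambda|K^{-1}Z|\le\delta\}}$. Continuity and homogeneity give $\Phi(u_\lambda)=\lambda\tr K^{-1}+o(\lambda)$. Dominated convergence gives $\E H(u_\lambda)=H^*-\frac12\lambda^2\tr K^{-1}+o(\lambda^2)$.
\end{proof}

A Gibbs policy gives an action that is worse by $t$ the relative weight $e^{-t/\lambda}$. By part (ii), every scale homogeneous exploration measure suppresses such actions much faster at low temperature, with an exponent at least of order $t^2/\lambda^2$.

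\section{Conclusion}\label{sec:concl}

Three elementary requirements determine a measure of exploration, up to a universal factor, once its values on fair coins are fixed. Choosing a regularizer then amounts to choosing how much weight to give to each resolution at which actions can be told apart. Scale homogeneity fixes these weights and leads to the Gaussian Choquet regularizer, which is the only Choquet regularizer that extends to multi-dimensional actions under the requirements.

Several questions remain. We do not know the best constant in Theorem~\ref{thm:comp}, nor the extreme rays of the cone of exploration measures; Remark~\ref{rem:noexact} shows that this cone is larger than the family \eqref{eq:J}. We also do not know whether $\Gamma$ is the only extension of $\Phi_{h_G}$ when \eqref{eq:QA} is not assumed. Finally, the results concern regularized control problems and not learning algorithms, and it would be useful to know how the profile should be matched to the noise that an agent actually faces.

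\begin{thebibliography}{99}\small
\bibitem{AFN} Acz\'el, J., Forte, B. and Ng, C. T. (1974). Why the Shannon and Hartley entropies are `natural'. \emph{Advances in Applied Probability}, 6, 131--146.
\bibitem{AL} Aishwarya, G. and Li, D. (2025). The Kneser--Poulsen phenomena for entropy. \emph{International Mathematics Research Notices}.
\bibitem{D} Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1, 290--330.
\bibitem{EGH} Ekeland, I., Galichon, A. and Henry, M. (2012). Comonotonic measures of multivariate risks. \emph{Mathematical Finance}, 22, 109--132.
\bibitem{F75} Fernique, X. (1975). R\'egularit\'e des trajectoires des fonctions al\'eatoires gaussiennes. \emph{Lecture Notes in Mathematics}, 480. Springer.
\bibitem{F78} Fernique, X. (1978). Caract\'erisation de processus \`a trajectoires major\'ees ou continues. \emph{S\'eminaire de Probabilit\'es XII}. Springer.
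\bibitem{GS} Galichon, A. and Salani\'e, B. (2022). Cupid's invisible hand: Social surplus and identification in matching models. \emph{Review of Economic Studies}, 89, 2600--2629.
\bibitem{GSV} Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 1261--1282.
\bibitem{HWZ} Han, X., Wang, R. and Zhou, X. Y. (2022). Choquet regularization for reinforcement learning. arXiv:2208.08497.
\bibitem{IE} \emph{Information, estimation and the sub-Gaussian comparison theorem} (2026). arXiv:2612.31552.
\bibitem{L} Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv preprint.
\bibitem{MPST} Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. \emph{Econometrica}, 92, 995--1031.
\bibitem{PV} Palomar, D. P. and Verd\'u, S. (2006). Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Transactions on Information Theory}, 52, 141--154.
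\bibitem{R} R\"uschendorf, L. (2006). Law invariant convex risk measures for portfolio vectors. \emph{Statistics \& Decisions}, 24, 97--108.
\bibitem{T} Talagrand, M. (1987). Regularity of Gaussian processes. \emph{Acta Mathematica}, 159, 99--149.
\bibitem{vH} van Handel, R. (2025). On the subgaussian comparison theorem. arXiv preprint.
\bibitem{V} Vitale, R. A. (2000). Some comparisons for Gaussian processes. \emph{Proceedings of the American Mathematical Society}, 128, 3043--3046.
\bibitem{WZZ} Wang, H., Zariphopoulou, T. and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research}, 21(198), 1--34.
\bibitem{WGC} Wolf, M. M., Giedke, G. and Cirac, J. I. (2006). Extremality of Gaussian quantum states. \emph{Physical Review Letters}, 96, 080502.
\end{thebibliography}
\end{document}
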